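# A short proof of the moment theorem for a pair of unit vectors generated by Brownian motion

Claude

*Autonomous unpublished manuscript*

We give short proofs of the principal results on Kato's (2009) distribution for two dependent unit vectors. The moments and the correlation coefficient follow from the fact that one divergence-free vector field has zero flux through the sphere. A second field gives the asymptotic covariance of the method of moments estimator. These arguments use no special functions, change of variables, potential theory or stochastic calculus, and they do not require the normalizing constant. The density of the model is derived separately, without quoting the exit distribution of Brownian motion.

## 1. Introduction

Two directions recorded on the same occasion form a pair of unit vectors, and a model for such pairs is easier to use when its dependence parameter can be read from a moment. Kato (2009) constructed a model of this kind from the points at which a Brownian path first meets two concentric spheres. His principal results are its density (his equation (2.1)), its moments and correlation coefficient (his Theorem 2), and the limit law of the resulting estimator (his Theorem 4).

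Earlier models for dependent unit vectors include those of Saw (1983) and Rivest (1988). The conditionals of Kato's model are exit distributions, also called Poisson kernel-based distributions (Golzy and Markatou (2020)). McCullagh (1989) studied a family containing their axial projections, and Kato's proofs take their key integrals from that work. The same integrals can be obtained from Poisson's integral formula, from martingales, or from the chord geometry of Malmheden (1934), which Sablica and Hornik (2026) recently turned into a sampling method.

Our aim is to show that the moments need none of these tools. For unit vectors $x$ and $w$, we have the familiar identity $\|x-\rho w\|=\|w-\rho x\|$. Regard both sides as functions of $x$ in the closed unit ball, with $0\le\rho<1$. The left side vanishes at an interior point, but the right side never vanishes. Written in the second form, the density therefore extends smoothly to the ball, and the divergence theorem gives the moments directly.

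Section 2 recalls the model and its density. Section 3 states the moment theorem and its consequence for estimation, for all dimensions $d\ge2$ and all parameter values. Section 4 compares our argument with the existing ones. The proofs are in Appendices A and B, which are independent of each other.

## 2. The model for a pair of unit vectors

### 2.1. Definition of the model

Let $d\ge2$, let $S$ be the unit sphere in $\mathbb R^d$, and let $x'$ denote the transpose of $x$. Take a Brownian motion $B$ in $\mathbb R^d$ with $B_0=0$. For $0\le r\le1$, put $\tau(r)=\inf\{t;\|B_t\|=r\}$, which is almost surely finite. For $0<\rho<1$ and an orthogonal matrix $Q=(q_{ij})$, the model is the law of

$$(U,V)=\bigl(\rho^{-1}QB_{\tau(\rho)},\,B_{\tau(1)}\bigr).$$

### 2.2. Probability density function

**Theorem 1** (Kato (2009), equation (2.1))**.** *With respect to surface measure on $S\times S$, the pair $(U,V)$ has density*

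$$c(u,v)=\frac1{A_{d-1}^2}\,\frac{1-\rho^2}{(1-2\rho u'Qv+\rho^2)^{d/2}},\tag{2.1}$$

*where $A_{d-1}$ is the area of $S$.*

Appendix A contains the derivation. From now on we also allow $\rho=0$ in (2.1), which gives two independent uniform vectors.

## 3. Properties of and inference for the model

### 3.1. Marginals and conditionals

Surface measure is invariant under orthogonal maps, so the integral of (2.1) in either variable does not depend on the other. Both marginals are therefore uniform. Given $V=v$, the density of $U$ is proportional to $\|Qv-\rho u\|^{-d}$. The results below rest on the first two moments of this conditional law.

**Lemma 1.** *Let $w\in S$ and $0\le\rho<1$, and let $X$ have density proportional to $\|w-\rho x\|^{-d}$ on $S$. Then*

(i) $E(X)=\rho w$;

(ii) $\operatorname{Cov}(X)=d^{-1}(1-\rho^2)I$.

This lemma and the next two theorems are proved in Appendix B.

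### 3.2. Moments and correlation

Write $\Sigma_{UU}$, $\Sigma_{UV}$ and $\Sigma_{VV}$ for the blocks of the covariance matrix of $(U,V)$. The correlation coefficient $\rho_{JW}$ of Johnson and Wehrly (1977) is the square root of the largest eigenvalue of $\Sigma_{UU}^{-1}\Sigma_{UV}\Sigma_{VV}^{-1}\Sigma_{UV}'$.

**Theorem 2** (Kato (2009), Theorem 2)**.** *Under density (2.1),*

$$E(U)=E(V)=0,\qquad E(UU')=E(VV')=d^{-1}I,\qquad E(UV')=d^{-1}\rho Q,$$

*and $\rho_{JW}=\rho$.*

Only part (i) of Lemma 1 is needed for this theorem.

### 3.3. Parameter estimation

For independent observations $(U^{(m)},V^{(m)})$, $m=1,\dots,n$, from (2.1), the method of moments estimator of $\rho Q$ is

$$M_n=\frac dn\sum_{m=1}^nU^{(m)}V^{(m)\prime}.$$

Kato denotes this matrix by $\hat\rho\hat Q$. Let $\operatorname{vec}$ be the map which stacks the columns of a matrix.

**Theorem 3** (Kato (2009), Theorem 4)**.**

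(i) *$M_n$ is unbiased and consistent for $\rho Q$.*

(ii) *As $n\to\infty$, $\sqrt n\operatorname{vec}(M_n-\rho Q)$ converges in distribution to $N(0,\Sigma)$. The entry of $\Sigma$ in row $d(j-1)+i$ and column $d(l-1)+k$ is*

$$\Bigl(1-\frac{2\rho^2}{d+2}\Bigr)\delta_{ik}\delta_{jl}+\frac{\rho^2}{d+2}\,(d\,q_{kj}q_{il}-2q_{ij}q_{kl}),\tag{3.1}$$

*where $\delta$ is the Kronecker symbol.*

On the diagonal, (3.1) equals $1+\rho^2\{(d-2)q_{ij}^2-2\}/(d+2)$. It thus covers both cases of Kato's formula (3.4).

## 4. Comparison with existing proofs

### 4.1. The moments

We know of three earlier routes to the moments in Lemma 1.

Kato (2009) passes to a rotated frame and reduces the problem to one-dimensional integrals, using a proposition of Rivest (1988) along the way. The values of these integrals are quoted from McCullagh (1989).

The second route applies Poisson's integral formula (Axler, Bourdon and Ramey (2001), Chapter 1) to harmonic polynomials of degrees one and two. Zhou and Suzuki (2026), Lemma A.1, obtain the mean in this way. A probabilistic version uses Kato's Theorem 1, and Legramanti (2018) treats the mean and the trace of the covariance probabilistically. This route is brief once the density is known to reproduce harmonic functions, but that fact contains the work. Its usual proof shows that the kernel is harmonic, computes its total mass, takes a limit at the boundary, and ends with a uniqueness or stopping argument. Appendix B needs none of these four steps.

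The third route represents the exit point as a suitably weighted endpoint of a random chord; see Malmheden (1934), Agranovsky, Khavinson and Shapiro (2010), Section 5, and Sablica and Hornik (2026), Theorem 1. It requires the Jacobian of the projection from an interior point, the intersecting chords theorem and a pairing of the two endpoints.

In place of these arguments, our proof of the mean uses the single identity $\operatorname{div}(y/\|y\|^d)=0$, on a region containing no singularity. The variance takes one further use of the product rule.

The ingredients are classical. The first flux identity is Gauss's law for a charge outside a sphere, which is a standard way to prove Newton's shell theorem. For $d\ge3$, the second field is a multiple of the Stokeslet of fluid mechanics. Integration by parts is also the source of moment identities without normalizing constants in Stein's method; see Fischer, Gaunt and Swan (2024) for the sphere. Our contribution is the observation that these two fields suffice for Kato's theorems, which we have not seen elsewhere.

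### 4.2. The density

Kato derives (2.1) by quoting the exit density from Durrett (1984), Section 1.10. Since that citation contains the difficulty, Appendix A includes a proof. It follows the textbook verification of the Poisson kernel (see also Mörters and Peres (2010), Chapter 3), and we do not claim a new method for this part. It is shortened in two places. The $d$th moment of the distance to the starting point can be read off from the kernel, which replaces the usual splitting of the boundary integral. Optional stopping is also applied directly to the two spheres, so neither the Dirichlet problem nor a separate Markov step appears.

## Appendix A: Derivation of density (2.1)

We use one standard consequence of Itô's formula and optional stopping. If $h$ is harmonic in the open unit ball, then $h(B_{t\wedge\tau(r)})$ is a bounded martingale for each $r<1$, and hence

$$E\{h(B_{\tau(r)})\mid B_{\tau(a)}\}=h(B_{\tau(a)}),\qquad 0\le a\le r<1.\tag{A.1}$$

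For $\|x\|<1$ and $v\in S$, put $K(x,v)=(1-\|x\|^2)\|z\|^{-d}$, where $z=x-v$. Since $\nabla\|z\|^{-d}=-d\|z\|^{-d-2}z$ and $\Delta\|z\|^{-d}=2d\|z\|^{-d-2}$,

$$\Delta_xK=2d\,\frac{1-\|x\|^2+2x'z-\|z\|^2}{\|z\|^{d+2}}=2d\,\frac{1-\|v\|^2}{\|z\|^{d+2}}=0.$$

Let $\sigma$ be the uniform probability measure on $S$, and let $f$ be a Lipschitz function on $\mathbb R^d$ with constant $L$. Differentiation under the integral shows that

$$h_f(x)=\int_Sf(v)K(x,v)\,\sigma(\mathrm dv)$$

is harmonic in the open ball. For $f=1$ it is also radial, so (A.1) with $a=0$ gives $h_1\equiv h_1(0)=1$. Thus $K(x,v)\sigma(\mathrm dv)$ is a probability measure, and Jensen's inequality yields

$$|h_f(x)-f(x)|\le L\Bigl\{\int_S\|v-x\|^dK(x,v)\,\sigma(\mathrm dv)\Bigr\}^{1/d}=L(1-\|x\|^2)^{1/d}.$$

As $r\uparrow1$, continuity of the path gives $\tau(r)\uparrow\tau(1)$, so $h_f(B_{\tau(r)})\to f(V)$ boundedly. Taking $a=\rho$ in (A.1), we obtain

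$$E\{f(V)\mid U\}=\int_Sf(v)K(\rho Q'U,v)\,\sigma(\mathrm dv).$$

Lipschitz functions determine a probability law, and $U$ is uniform by the rotational invariance of $B$. Hence $(U,V)$ has density $K(\rho Q'u,v)$ with respect to $\sigma\otimes\sigma$. This is (2.1). $\square$

## Appendix B: Proofs of Lemma 1 and Theorems 2–3

A uniform vector on $S$ has mean zero and covariance $d^{-1}I$, because its law is orthogonally invariant and its norm is one.

**Proof of Lemma 1.** By the preceding remark, we may assume $\rho>0$. Let $H$ be a smooth vector field on $\mathbb R^d\setminus\{0\}$ with zero divergence. Since $w-\rho x\ne0$ for $\|x\|\le1$, the field $x\mapsto H(w-\rho x)$ is smooth and divergence-free on the closed unit ball. The divergence theorem gives $\int_Sx'H(w-\rho x)\,\mathrm dx=0$. With $Y=w-\rho X$, this reads

$$E\{\|Y\|^d\,X'H(Y)\}=0.\tag{B.1}$$

Put $Z=w'X-\rho$, and write $X=(\rho+Z)w+X_\perp$, where $X_\perp$ is orthogonal to $w$. The law of $X$ is invariant under all orthogonal maps fixing $w$, so, for some scalar $b$,

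$$E(X_\perp)=E(ZX_\perp)=0,\qquad E(X_\perp X_\perp')=b(I-ww').\tag{B.2}$$

(i) The field $F(y)=y/\|y\|^d$ has divergence $d\|y\|^{-d}-d\|y\|^{-d}=0$. Since $X'Y=Z$, equation (B.1) with $H=F$ says that $E(Z)=0$. Hence $E(X)=\rho w$.

(ii) The field

$$G(y)=(d-2)(w'y)F(y)+\|y\|^{2-d}w$$

has divergence $(d-2)w'F+(2-d)w'F=0$. With $s=1-\rho^2$, we have $w'Y=s-\rho Z$ and $\|Y\|^2=s-2\rho Z$. Taking $H=G$ in (B.1) and using $E(Z)=0$,

$$0=E\{(d-2)(s-\rho Z)Z+(s-2\rho Z)(\rho+Z)\}=\rho\{s-d\,E(Z^2)\}.$$

Thus $E(Z^2)=s/d$. Since $\|X\|=1$, taking the trace in (B.2) gives $(d-1)b=1-\rho^2-s/d$, so $b=s/d$ as well. Therefore $\operatorname{Cov}(X)=(s/d)I$. $\square$

**Proof of Theorem 2.** The marginals are uniform, which gives their moments. By Lemma 1(i), $E(U\mid V)=\rho QV$. Hence

$$E(UV')=\rho Q\,E(VV')=d^{-1}\rho Q,$$

and $\Sigma_{UU}^{-1}\Sigma_{UV}\Sigma_{VV}^{-1}\Sigma_{UV}'=\rho^2QQ'=\rho^2I$. $\square$

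**Proof of Theorem 3.** The estimator is an average of independent copies of the bounded matrix $d\,UV'$, whose mean is $\rho Q$. By the law of large numbers and the central limit theorem, it remains only to show that $d^2\operatorname{Cov}(U_iV_j,U_kV_l)$ equals (3.1).

A standard normal vector in $\mathbb R^d$ is the product of a uniform vector and an independent length $R$ with $E(R^4)=d(d+2)$. The formula for normal fourth moments (Isserlis (1918)) therefore gives, for any $a_1,\dots,a_4\in\mathbb R^d$,

$$E\prod_{m=1}^4a_m'V=\frac{(a_1'a_2)(a_3'a_4)+(a_1'a_3)(a_2'a_4)+(a_1'a_4)(a_2'a_3)}{d(d+2)}.\tag{B.3}$$

By Lemma 1,

$$E(U_iU_k\mid V)=d^{-1}(1-\rho^2)\delta_{ik}+\rho^2(QV)_i(QV)_k.$$

Multiply by $d^2V_jV_l$ and take expectations. Applying (B.3) to rows $i$ and $k$ of $Q$ and to the $j$th and $l$th coordinate vectors, we find

$$d^2E(U_iV_jU_kV_l)=(1-\rho^2)\delta_{ik}\delta_{jl}+\frac{d\rho^2}{d+2}\,(\delta_{ik}\delta_{jl}+q_{ij}q_{kl}+q_{kj}q_{il}).$$

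Subtracting the product of the means, $\rho^2q_{ij}q_{kl}$, gives (3.1). $\square$
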